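# The Bit Cost of Quantized SwarmSGD: Tight Bounds for $m$ Decoding Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** SwarmSGD runs decentralized SGD in the asynchronous gossip model. It compresses models with a quantizer that the receiver decodes using its own model as a *key*. The known analysis leaves a second-moment term in the rate, and allows up to $O(\log n)$ bits per coordinate on poorly connected graphs. We determine how far a better quantizer can reduce these costs. Suppose each decoding may use $m\le 2^{\sqrt{\log n}}$ keys. Then, in high dimension, $\Theta(\frac{\log n}{m}+\log\log n)$ bits per coordinate are necessary and sufficient to keep the convergence rate on all graphs with up to $n$ nodes. For small $m$, the optimum is $(1+o(1))\frac{\log_2 n}{m}$. The existing one-key bound therefore has the optimal order, while $\log n$ keys improve it exponentially. The lower bound shows that the random schedule makes a neighbor's model unpredictable. The upper bound uses optimal transport to show that pairwise averaging is locally low-dimensional on every graph.

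## 1 Introduction

In decentralized training, nodes take gradient steps on their own data and average their models with neighbors. In the *asynchronous gossip* model there are no rounds: a random node wakes up and contacts a random neighbor.

Nadiradze, Sabour, Davies, Li and Alistarh [1] showed that their algorithm SwarmSGD converges in this model with local steps and quantized communication. With $n$ nodes, dimension $d$ and $T$ interactions, it exchanges $O(d\log\chi+\log T)$ bits per interaction. Here $\chi$ is a normalized inverse spectral gap, which can be polynomial in $n$.

They point out two limitations. Quantization adds a term proportional to the gradient second moment $M^2$ to the rate, which they suspect is inherent. Communication may also carry a factor $\log n$. Their analysis does not tell us whether a better quantizer could avoid these costs.

**Our Contribution.** We keep the SwarmSGD update and optimize over the quantizer.

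- With $m$ keys, every unbiased quantizer that keeps the rate needs $\frac{\log_2 n}{m}-O(\log\log n)$ bits per coordinate on some regular graph. On another, it needs $\Omega(\log\log n)$. Each bit saved below these thresholds multiplies the $M^2$ term by four.
- If each node uses its own last $m$ models as keys, then $\frac{\log_2 n}{m}+O(\log\log n)$ bits per coordinate suffice on *every* graph, whatever its spectral gap.
- Even with unlimited memory and full knowledge of the objective, an unbiased quantizer needs $(\frac12-o(1))\,d\log_2\chi$ bits on some graphs.

**Related Work.** Quantizers whose cost depends on the distance to a reference vector were developed in [2, 3, 4]. The lower bounds in [2, 4] concern one estimation task with worst-case inputs. They do not show that a gossip algorithm keeps producing such inputs. The asynchronous analysis of Moniqua [3] uses a number of bits per coordinate that is logarithmic in the mixing time. Tyurin [5] proves time lower bounds under bandwidth constraints, in a different protocol model.

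Prediction from past iterates is not a new idea. Yildiz and Scaglione [6] combine it with lattice codes for consensus, and Edin et al. [7] apply it to gradients. Su and El Gamal [8] bound the rate of gossip averaging without side information. They leave general bounds with side information open, because the correlations depend on the edge sequence. We know of no earlier tight bound in terms of the number of keys.

Our upper bound borrows three ideas. Measuring the subgradient cells of a convex function is the method of the discrete Alexandrov–Bakelman–Pucci principle [9]. The monotonicity of maximal covariance under averaging is known from the theory of convex order [10]. Deducing slow variation from a bounded concave potential follows the entropy method [11]. A continuous counterpart of our dimension bound, under doubling, Poincaré and capacity assumptions, appears in [12].

## 2 Preliminaries

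We write $\log$ for $\log_2$, and $C,c$ for positive absolute constants.

**The Distributed System Model.** The graph $G$ is connected and has $n\ge4$ nodes. Its degrees lie between $\rho_{\min}$ and $\rho_{\max}$, and its Laplacian has spectral gap $\lambda_2$. Put $\chi=\rho_{\max}^2/(\rho_{\min}\lambda_2)$. At each step $t=0,\dots,T-1$, a uniformly random *initiator* $i_t$ contacts a uniformly random neighbor $j_t$.

**Stochastic Optimization.** The objective $f=\frac1n\sum_i f_i$ on $\mathbb R^d$ has minimum $f^*$. Each $\nabla f_i$ is $1$-Lipschitz. Stochastic gradients are unbiased, with second moment at most $M^2$. All models start at $0$. With $i=i_t$ and $j=j_t$, SwarmSGD sets
$$
X_{t+1}^{j}=\tfrac12\big(Q(X_t^i)+Q(X_t^j)\big),\qquad X_{t+1}^{i}=X_{t+1}^{j}+D_t. \tag{1}
$$
Here $D_t$ is the displacement produced by $K_t$ SGD steps on $f_i$. These steps start from $\hat X_t^i$, the model that $i$ held just after it last initiated. The $K_t$ are independent geometric variables with mean $H$.

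As in [1], the learning rate is $\eta=n/\sqrt T$. We put
$$
\epsilon=\eta HM,\qquad \mu_t=\frac1n\sum_iX_t^i,\qquad \mathrm{Err}=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\mu_t)\|^2 .
$$
Throughout, $T\ge H^2n^{C_0}$ for a large absolute constant $C_0$.

**Quantization Procedure.** Each step consists of two *transfers*, one in each direction. Both start from the states that the nodes held before the step.

A *code* is a two-party protocol for a transfer, with a fresh shared random seed. It assigns to the sender's model $x$ a vector $Q(x)$ whose mean over the seed is $x$. The receiver must output $Q(x)$, except with probability $O(T^{-2})$. We analyze the run that always uses $Q(x)$, which agrees with the actual run with probability $1-O(1/T)$. To exclude extreme tails, we assume $\mathbb E\|Q(x)-x\|^4\le(n^{10}\epsilon)^4$ at every transfer.

A code may depend on the graph, the objective, the step and the edge. The sender may see the receiver's state. Memory is unlimited, and after each step the two participants may share everything they know for free.

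In an *$m$-key code*, the receiver selects keys $y_1,\dots,y_m\in\mathbb R^d$ and uses its state only through them. The selection may depend on its whole history and on the sender's identity. The sender may hold any vectors besides $x$, including the keys.

We require an $m$-key code to be *invariant*: applying one rigid motion to all these vectors preserves the joint law of the bit count, the error $\|Q(x)-x\|$, and the failure event. Without some such condition, one real vector could store many keys in its digits.

**Lemma 2.1.** *Let*
$$
\Sigma=I+\epsilon^{-2}\sum_{l<m}(y_{l+1}-y_l)(y_{l+1}-y_l)^\top,\qquad r=\|\Sigma^{-1/2}(x-y_m)\|/\epsilon .
$$
*There is an $m$-key code with $\|Q(x)-x\|\le\epsilon$, in which the sender uses only $x$, and which exchanges at most $(d+3)\log(1+r)+\log\det\Sigma+O(d+\log T)$ bits.*

*Proof.* We adapt the lattice coloring idea of [2]. The seed specifies a randomly rotated and uniformly shifted cubic lattice of side $2\epsilon/\sqrt d$. It also gives each lattice point an independent random bit string. Let $Q(x)$ be the lattice point nearest to $x$. It is unbiased and within $\epsilon$ of $x$.

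Let $\mathcal E_k$ be the set of lattice points $z$ with $\|\Sigma^{-1/2}(z-y_m)\|\le2^k\epsilon$. Comparing volumes gives $|\mathcal E_k|\le(C2^k)^d\sqrt{\det\Sigma}$.

In round $k=1,2,\dots$, the receiver obtains the first $\lceil\log|\mathcal E_k|+k+2\log T\rceil$ bits of the string of $Q(x)$. It requests new bits $d$ at a time, at one bit per request. It stops if a point of $\mathcal E_k$ matches. A wrong point ever matches with probability at most $\sum_k2^{-k}T^{-2}=T^{-2}$. The protocol stops once $2^k\ge r+1$, which gives the bit bound. Invariance holds because the law of the lattice is invariant under rigid motions. ∎

**Counting Communication Cost.** The cost $B$ of a code is the expected number of bits per transfer, averaged over all $2T$ transfers.

## 3 SwarmSGD with $m$ Keys

Each node stores its models after its last $m$ interactions. The newest is its current model, and the list initially contains $m$ zero vectors. An interaction between $i$ and $j$ proceeds as follows.

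**Algorithm 1.**

1. Node $i$ obtains $Q(X_t^j)$ by Lemma 2.1, using its own list as keys.
2. Node $j$ obtains $Q(X_t^i)$ in the same way.
3. Both nodes apply (1).
4. Each node appends its new model to its list and drops the oldest entry.

No node stores anything per neighbor or needs to know the spectral gap.

## 4 The Communication Cost of SwarmSGD

Our hard instances have regular graphs, convex $f_i$, exact gradients, and $f(\mu_0)=f^*$. For $\beta\ge1$, call a code *$\beta$-accurate* on such an instance if $\mathrm{Err}\le\beta HM^2/\sqrt T$. The rate in [1, Theorem 4.1] corresponds to $\beta=O(1)$.

**Theorem 4.1 (Lower bounds).**

*(a) Let $N$ be large, $m\le2^{\sqrt{\log N}}$ and $d\ge m\log^2N$. There is an instance with $n\le N$ nodes on which every $\beta$-accurate $m$-key code satisfies*
$$
\frac Bd\ \ge\ \max\Big\{\frac{\log N}{m}-C\log\log N,\ \ \frac15\log\log N\Big\}-\frac12\log\beta .
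$$

*(b) For every $d$, there are instances with $\chi$ arbitrarily large and $n=\chi^{O(d)}$, on which every $\beta$-accurate code satisfies*
$$
\frac Bd\ \ge\ \frac12\log\frac\chi\beta-C\log\log\chi .
$$

**Theorem 4.2 (Upper bound).** *For every graph, every objective and every $m\le\log n$, Algorithm 1 satisfies*
$$
\mathrm{Err}\le\frac{2(f(\mu_0)-f^*)}{H\sqrt T}+\frac{5HM^2}{\sqrt T},
\qquad
B\le\frac{d\log n}{m}+C(d+\log n)\log\log n+C\log T .
$$

Since surplus keys can be ignored, the two theorems give the following.

**Corollary 4.3.** *Let $m\le2^{\sqrt{\log N}}$, $T\ge H^2N^{C_0}$ and $d\ge m\log^2N+\log T$. Consider the $m$-key codes that attain the rate of Theorem 4.2 on all graphs with at most $N$ nodes. Their optimal worst-case cost per coordinate is*
$$
\Theta\Big(\frac{\log N}{m}+\log\log N\Big).
$$
*If $m=o(\log N/\log\log N)$, it is $(1+o(1))\frac{\log N}{m}$.*

**Discussion.** First, the two limitations noted in [1] trade off against each other. With one key and $O(d)$ bits, Theorem 4.1(a) forces $\mathrm{Err}\ge n^{2-o(1)}HM^2/\sqrt T$. This more than cancels the speedup from parallelism.

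Second, part (b) shows that no code improves the order $d\log\chi$ as a function of $d$ and $\chi$ alone. On those graphs $d\log\chi=\Theta(\log n)$, so some dependence on $\log n$ is unavoidable. Theorem 4.2 makes this dependence additive, up to a factor $\log\log n$.

Finally, the lower bounds concern update (1) with its stated learning rate. Algorithms that change the update to preserve the sum of the models can use coarser quantizers [3, 13], and are not covered. Our upper bound counts bits only. Its decoder enumerates lattice points, and it needs the responder's communication thread to take part, whereas the register protocol of [1] is one-sided.

**Proof Overview.** For the lower bound, we choose gradient offsets that hold the models near an eigenvector of the graph. Neighboring models are then far apart, so each interaction moves a node a long way, in a direction set by its random partner. Its next partner almost never knows that direction. On an $m$-dimensional torus, the possible positions form a grid that mostly avoids the affine span of any $m$ keys.

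For the upper bound, we show that $m$ consecutive changes of a node's model typically span volume at most $n(\log n)^{O(m)}$, in units of $\epsilon$. We transport a Gaussian to the $n$ models. Each model receives a convex cell of measure at least $1/n$. That cell defines a norm, of determinant at least $1/n$, in which recent averaging moves are short. A second potential makes these norms change slowly over time. The factor $n$ is thus paid once per $m$ transfers.

## 5 Conclusions and Future Work

We have determined the worst-case trade-off between decoding keys and bits for SwarmSGD. Two questions remain. Can a one-sided protocol with a fast decoder attain it? Can codes with unrestricted memory remove the factor $\log\log n$ from Theorem 4.2?

## A Detailed Analytical Comparison

### A.1 Comparison with the Original Quantizer

In [1], the initiator decodes starting from one vector, and the quantizer's guarantees depend only on distances. Any such scheme becomes invariant, with the same guarantees, if the parties move the first key to the origin and apply a shared uniformly random orthogonal map. Our model permits this. Theorem 4.1(a) with $m=1$ therefore limits every guarantee of this kind.

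### A.2 Comparison with Synchronous Gossip

Consider rounds $X_{t+1}=WX_t+P_t$ with $X_0=0$ and a fixed symmetric matrix $0\preceq W\preceq I$. Here $P_t$ collects gradient steps and quantization errors. Then
$$
X_{t+1}-X_t=P_t-\sum_{l<t}(I-W)W^lP_{t-1-l}.
$$
On each eigenspace, the coefficients have absolute sum at most $2$. Hence $\sum_t\|X_{t+1}-X_t\|^2\le4\sum_t\|P_t\|^2$.

The sender's previous message is therefore a key at mean-square distance $O(\epsilon^2)$. By Lemma 2.1, one key gives $O(d+\log T)$ bits on every graph. Theorem 4.1 allows this choice of key, so it separates asynchronous from synchronous gossip.

## B The Complete Analysis

### B.1 Notation and the Effect of Quantization Noise

Configurations $Z\in(\mathbb R^d)^n$ carry the Frobenius norm, and $\Pi$ subtracts their mean. Put $[Z]_t=Z^{i_t}-Z^{j_t}$. Let $2\xi_t$ be the sum of the two quantization errors at step $t$. Then $X_{t+1}=W_tX_t+P_t$, where
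$$
W_t=I-\tfrac12(e_{i_t}-e_{j_t})(e_{i_t}-e_{j_t})^\top,\qquad P_t=(e_{i_t}+e_{j_t})\xi_t+e_{i_t}D_t .
$$
Given the past and the edge, the two errors and $D_t$ are independent, with $\mathbb E\|D_t\|\le\epsilon$ and $\mathbb E\|D_t\|^2\le2\epsilon^2$. Since $\lambda_2\ge n^{-2}$, every fixed $Z$ satisfies
$$
\|W_tZ\|^2=\|Z\|^2-\tfrac12\|[Z]_t\|^2,\qquad \mathbb E\|\Pi W_tZ\|^2\le(1-n^{-4})\|\Pi Z\|^2. \tag{2}
$$

Let $v$ be the average of $\mathbb E\|Q(x)-x\|^2/\epsilon^2$ over all transfers. Call an instance *tilted* if gradients are exact and
$$
f_i(x)=f(x)-\langle b_i,x\rangle,\qquad \sum_ib_i=0,\qquad \|b_i\|\le M/2,
$$
where $f$ is the Huber function with $\nabla f(x)=x\min\{1,\kappa/\|x\|\}$ and $\kappa=Mn^{-4}$.

**Lemma B.1.** *On every instance,*
$$
\mathrm{Err}\le\frac{2(f(\mu_0)-f^*)}{H\sqrt T}+(2v+3)\frac{HM^2}{\sqrt T}.
$$
*On a tilted instance, every $\beta$-accurate code has $v\le4\beta$.*

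*Proof.* Put $\alpha=H/\sqrt T$, so that $\epsilon=n\alpha M$, and let $\delta_t=\mu_{t+1}-\mu_t$. Write $\mathsf p$ for any factor $n^{O(1)}$ whose exponent does not depend on $C_0$. We can then make $\mathsf p\alpha$ as small as needed.

By (2) and Minkowski's inequality, $\mathbb E\|\Pi X_t\|^2\le\mathsf p\epsilon^2$. Let $\hat\Gamma_t=\sum_i\|\hat X_t^i-\mu_t\|^2$. Each step refreshes one uniformly random term of this sum, so
$$
(\mathbb E\hat\Gamma_{t+1})^{1/2}\le\big((1-\tfrac1n)\mathbb E\hat\Gamma_t\big)^{1/2}+\mathsf p\epsilon .
$$
Thus $\mathbb E\hat\Gamma_t\le\mathsf p\epsilon^2$. The $q$-th local iterate is within expected distance $q\eta M$ of $\hat X_t^i$. By smoothness,
$$
\mathbb E[\delta_t\mid\text{past}]=-\alpha(\nabla f(\mu_t)+r_t),\qquad \mathbb E\|r_t\|^2\le\mathsf p\alpha^2M^2 .
$$
Also, the average of $\mathbb E\|\delta_t\|^2$ lies between $2v\alpha^2M^2$ and $2(v+1)\alpha^2M^2$. The first claim follows by summing
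$$
\mathbb Ef(\mu_{t+1})\le\mathbb Ef(\mu_t)-\tfrac\alpha2\mathbb E\|\nabla f(\mu_t)\|^2+\tfrac\alpha2\mathbb E\|r_t\|^2+\tfrac12\mathbb E\|\delta_t\|^2 .
$$

For the second claim, let $\psi(x)=\kappa^2(1-e^{-\|x\|^2/2\kappa^2})$. Then $\|\nabla\psi\|\le\|\nabla f\|$. The Hessian of $\psi$ is bounded, is $C/\kappa$-Lipschitz, and equals $I$ at $0$. Hence $\nabla^2\psi\succeq(1-C\|\nabla f\|/\kappa)I$. We also have $\mathbb E\|\delta_t\|^4\le\mathsf p\alpha^4M^4$ and
$$
C\|\nabla f\|\|\delta_t\|^2/\kappa\le\alpha\|\nabla f\|^2+C^2\|\delta_t\|^4/(\kappa^2\alpha).
$$
Taylor's formula now gives
$$
\tfrac12\mathbb E\|\delta_t\|^2\le\mathbb E\psi(\mu_{t+1})-\mathbb E\psi(\mu_t)+3\alpha\,\mathbb E\|\nabla f(\mu_t)\|^2+\mathsf p\alpha^3M^2 .
$$
Average over $t$, using $0\le\psi\le\kappa^2$ and $\kappa^2/T\le\alpha^2M^2/2$. This gives $v\le3\beta+1$. ∎

From now on, we measure lengths in units of $\epsilon$.

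### B.2 Technical Lemmas on Transport and Norms

Let $\mathcal A$ be the set of $d\times d$ matrices with $\|A\|_{\rm op}\le1$ and $|\det A|\ge1/n$. Define
$$
\Phi(X)=\max\mathbb E\langle g,X^I\rangle,
$$
where the maximum is over couplings of a standard Gaussian $g\in\mathbb R^d$ with a uniformly random node $I$.

Clearly $\Phi\ge0$ and $\Phi(0)=0$. On any event of probability $1/n$, the conditional mean of $g$ has norm at most $\sqrt{2\ln n}$. Therefore
$$
|\Phi(X)-\Phi(Y)|\le\frac{\sqrt{2\ln n}}{n}\sum_i\|X^i-Y^i\|. \tag{3}
$$

**Lemma B.2.** *Let $V$ be doubly stochastic and $Y=VX$. There are $A_1,\dots,A_n\in\mathcal A$ with*
$$
\frac1n\sum_{i,k}V(i,k)\,\|A_i(X^k-Y^i)\|\le16\,(\Phi(X)-\Phi(Y)).
$$

*Proof.* By Brenier's theorem [14], there is an optimal coupling for $\Phi(Y)$ with $Y^I=\nabla\phi(g)$ for a convex function $\phi$. Break ties between nodes with equal values independently. Given $I=i$, the vector $g$ is then a Gaussian restricted to the convex set $\{g:Y^i\in\partial\phi(g)\}$, which has measure at least $1/n$. This conditional law is log-concave. Write its covariance as $S_i^2$, with $S_i\succ0$.

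The relative entropy of this law with respect to the Gaussian is at most $\ln n$. Gaussians maximize entropy for a given covariance, so the eigenvalues $s_l$ of $S_i$ satisfy
$$
\sum_l\Big(\frac{s_l^2-1}{2}-\ln s_l\Big)\le\ln n .
$$
Each term is at least $\max\{0,-\ln(2s_l)\}$. Hence $A_i=\min\{2S_i,I\}$, defined eigenvalue by eigenvalue, lies in $\mathcal A$.

We now build a coupling for $\Phi(X)$. Given $I=i$, draw $k,k'$ from $V(i,\cdot)$, independently of each other and of $g$. Put $Z=\langle g,X^k-X^{k'}\rangle$, and let $z$ be its median given $(i,k,k')$. Set $I'=k$ if $Z>z$ and $I'=k'$ if $Z<z$, breaking ties fairly. Each choice has conditional probability $\frac12$, so $I'$ is uniform. Thus
$$
\Phi(X)\ge\mathbb E\langle g,X^{I'}\rangle=\Phi(Y)+\tfrac12\mathbb E|Z-z| .
$$
A log-concave real variable with standard deviation $\sigma$ has density at most $1/\sigma$ [15, Lemma 5.5]. Its mean distance from any point is therefore at least $\sigma/4$. This gives
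$$
\Phi(X)-\Phi(Y)\ge\tfrac18\mathbb E\|S_I(X^k-X^{k'})\|\ge\tfrac18\mathbb E\|S_I(X^k-Y^I)\|,
$$
where the last step is Jensen's inequality. Finally, $\|A_iy\|\le2\|S_iy\|$ for all $y$. ∎

For a finitely supported probability measure $\nu$ on $\mathbb R^d$ and a parameter $\tau\ge1$, define
$$
\mathcal L_\nu(A,o)=-\ln|\det A|+\frac1\tau\int\|Ay-o\|\,d\nu(y),\qquad
F(\nu)=\min_{A\in\mathcal A,\ o\in\mathbb R^d}\mathcal L_\nu(A,o).
$$
The minimum is attained. The function $F$ is nonnegative and concave, and it vanishes on point masses.

**Lemma B.3.** *If $(A_0,o_0)$ attains $F(\nu)$, then every $A\in\mathcal A$ and every $o$ satisfy*
$$
\ln\|AA_0^{-1}\|_{\rm op}\le\sqrt{2\,(\mathcal L_\nu(A,o)-F(\nu))}.
$$

*Proof.* Multiplying $A$ and $o$ on the left by an orthogonal matrix changes neither side. By polar decomposition, we may assume $A=SA_0$ with $S\succ0$. Let $s_l$ be the eigenvalues of $S$.

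Move linearly from $(A_0,o_0)$ to $(A,o)$, with parameter $\theta\in[0,1]$. The matrix stays in $\mathcal A$, because the operator norm is convex and $\ln\det$ is concave on positive definite matrices. Along this segment, $\mathcal L_\nu$ is a convex function plus $-\sum_l\ln(1+\theta(s_l-1))$. Its right derivative at $0$ is nonnegative by optimality. Hence
$$
\mathcal L_\nu(A,o)-F(\nu)\ge\sum_l(s_l-1-\ln s_l).
$$
Each term is nonnegative, and is at least $\frac12\ln^2s_l$ when $s_l\ge1$. ∎

### B.3 Upper Bounding the Volume of Consecutive Updates

An *update* is a step together with one of its two participants. For an update, let $u$ be the change in that participant's model. Let $\Sigma_m$ be $I$ plus the sum of the outer products of its previous $m-1$ changes. Missing changes count as zero.

**Lemma B.4.** *In Algorithm 1, for every $m\le\log n$, the average of $\frac12\mathbb E\ln(1+u^\top\Sigma_m^{-1}u)$ over all $2T$ updates is at most $\frac{\ln n}{m}+C\ln\ln n$.*

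*Proof.* Let $\tau=\lceil\ln^3n\rceil$. Cut the run into $O(T/(n\tau))$ blocks of at most $n\tau$ steps. Put $p_t=\|P_t^{i_t}\|+\|P_t^{j_t}\|$, so that $\mathbb Ep_t\le3$.

In a block starting at $t_0$, let $V_t=W_{t-1}\cdots W_{t_0}$ and $Y_t=V_tX_{t_0}$. Let $\nu_t^i$ put mass $V_t(i,k)$ at $X_{t_0}^k$, so that its mean is $Y_t^i$. At step $t$, both participants receive the measure $\bar\nu_t=\frac12(\nu_t^{i_t}+\nu_t^{j_t})$. Let $(A_t,o_t)$ attain $F(\bar\nu_t)$, and put
$$
g_t=2F(\bar\nu_t)-F(\nu_t^{i_t})-F(\nu_t^{j_t}).
$$

*Step 1: the norms change slowly.* The number $g_t$ is the sum of the two nonnegative gaps $\mathcal L_{\nu_t^k}(A_t,o_t)-F(\nu_t^k)$, for $k\in\{i_t,j_t\}$. Suppose that a participant last interacted at step $t'$ of the same block. Lemma B.3 gives
$$
\ln\|A_tA_{t'}^{-1}\|_{\rm op}\le\sqrt{2g_t}. \tag{4}
$$
By Lemma B.2, the sum over one block satisfies
$$
\sum_tg_t=\sum_iF(\nu^i_{\rm end})\le n\ln n+\frac{16n}{\tau}\big(\Phi(X_{t_0})-\Phi(Y_{\rm end})\big).
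$$
Moreover, $\sum_i\|X^i_{\rm end}-Y^i_{\rm end}\|\le\sum_tp_t$. Use (3) to replace $Y_{\rm end}$ by $X_{\rm end}$. The values of $\Phi$ then telescope over the blocks, and we obtain
$$
\frac1T\sum_{t<T}\mathbb Eg_t\le\frac{C\ln n}{\tau}. \tag{5}
$$

*Step 2: each change is short in the current norm.* Give each node a scalar load $\omega^k$, reset to zero at the start of each block. At step $t$, both participants receive the load
$$
\bar\omega_t=\tfrac12(\omega_t^{i_t}+\omega_t^{j_t})+\tfrac\tau2g_t+p_t .
$$
By induction, $\omega_t^k\ge\tau F(\nu_t^k)+\|X_t^k-Y_t^k\|$. Also,
$$
\tfrac12\|A_t[Y_t]_t\|\le\int\|A_ty-o_t\|\,d\bar\nu_t(y)\le\tau F(\bar\nu_t).
$$
Participant $k$ has $u=\pm\frac12[X_t]_t+P_t^k$, so $\|A_tu\|\le\bar\omega_t$.

The total load is nondecreasing within a block. Call its final value $\Omega$. By (5), the sum of $\mathbb E\Omega$ over all blocks is $O(T\ln n)$.

Since $\bar\omega_t\ge\omega_t^{j_t}/2$, step $t$ increases $\sum_k\ln(1+\omega^k)$ by at least $\ln(1+\bar\omega_t)-\ln(1+\omega_t^{i_t})-\ln2$. Summing over a block, and using $\ln(1+z)\le\ln\tau+z/\tau$, gives
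$$
\sum_t\ln(1+\bar\omega_t)\le\sum_t\ln(2+2\omega_t^{i_t})+n\ln\tau+\Omega/\tau .
$$
The initiator is uniform, so $\mathbb E\omega_t^{i_t}\le\mathbb E\Omega/n$. The average of this quantity over the run is $O(\tau\ln n)$. By Jensen's inequality,
$$
\frac1T\sum_{t<T}\mathbb E\ln(1+\bar\omega_t)\le C\ln\ln n. \tag{6}
$$

*Step 3: determinants.* Within each block, split each node's updates into windows of $m$ consecutive updates, allowing a shorter last window. There are at most $2T/m+O(T/\tau)$ windows.

Consider a window with changes $u_1,\dots,u_q$ at steps $t_1,\dots,t_q$, and put $A=A_{t_q}$. At its $l$-th update, $\Sigma_m\succeq I+\sum_{l'<l}u_{l'}u_{l'}^\top$. By the matrix determinant lemma,
$$
\prod_l(1+u_l^\top\Sigma_m^{-1}u_l)\le\det\Big(I+\sum_lu_lu_l^\top\Big)\le n^2\prod_l(1+\|Au_l\|^2).
$$
For the second inequality, multiply the matrix by $A$ on the left and $A^\top$ on the right, and use $AA^\top\preceq I$ and $|\det A|\ge1/n$.

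By (4) and Step 2,
$$
\tfrac12\ln(1+\|Au_l\|^2)\le\ln(1+\bar\omega_{t_l})+\sum_{l'\le q}\sqrt{2g_{t_{l'}}}.
$$
Sum over all windows, divide by $2T$, and apply (5) and (6). The result is at most
$$
\frac{\ln n}{m}+\frac{C\ln n}{\tau}+C\ln\ln n+Cm\sqrt{\frac{\ln n}{\tau}} .
$$
The second and fourth terms are $O(1)$. ∎

**Proof of Theorem 4.2.** The rate follows from Lemma B.1, since $v\le1$.

For the cost, apply Lemma 2.1 with $\Sigma=\Sigma_m$. The receiver's update satisfies $r\le2\|\Sigma_m^{-1/2}u\|+2p_t$. By Lemma B.4, the average of $\mathbb E\log(1+r)$ is at most $\frac{\log n}{m}+C\log\log n$.

Next, the determinant lemma gives $\ln\det\Sigma_m=\sum_{l<m}\ln(1+u_l^\top\Sigma_l^{-1}u_l)$. Here $u_l$ is the $l$-th stored change, and $\Sigma_l$ is evaluated at that update. Each update occupies position $l$ in at most one transfer. The trajectory does not depend on $m$, so Lemma B.4 applies to each $l$. The average of $\mathbb E\log\det\Sigma_m$ is therefore $O(\log n\log\log n)$. ∎

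### B.4 The Sender's Model Is Unpredictable

Let $\mathbb G$ be a finite abelian group with a symmetric generating set $\mathcal N$, where $|\mathcal N|\ge2$. Fix an integer $J\ge3$, and put $w=J^{10}$. The nodes are $\mathbb G\times\mathbb Z_w$. Node $(z,p)$ is adjacent to $(z+h,p')$ for all $h\in\mathcal N$ and $p'\ne p$. This graph is connected and regular, with degree $\rho\ge J^{10}$. Put $s=\lceil n\ln J\rceil$.

A *profile* is a map $z\mapsto U_z\in\mathbb R^d$ such that, for some $\gamma\in(0,1]$,
$$
\mathbb E_{h\in\mathcal N}\,U_{z+h}=(1-\gamma)U_z,\qquad \|U_z\|\le\frac1{2\gamma}.
$$
We view $U$ as a configuration and use the tilted instance with $b_{(z,p)}=M\gamma U_z$. Then
$$
D_t=\frac{K_t}{H}\gamma U^{i_t}+D_t',\qquad \|D_t'\|\le\frac{K_t}{H}n^{-4},\qquad \mathbb E\|[U]_t\|^2\le\frac1{2\gamma}.
$$
Fix a $\beta$-accurate code, so that $v\le4\beta$. Put $\mathcal V=\frac1{J\gamma}+\beta\ln^2J$.

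We first show that differences across edges are essentially determined by the last $s$ steps of the schedule.

**Lemma B.5.** *Let $V_t=W_{t-1}\cdots W_{t-s}$ and $Y_t=V_tU$. Then $\frac1T\sum_{t=s}^{T-1}\mathbb E\|[X_t-Y_t]_t\|^2\le C\mathcal V$.*

*Proof.* Write $X_t=U+Z_t+Z_t'$, where $Z_0=0$, $Z_0'=-U$, and
$$
Z_{t+1}=W_tZ_t+\zeta_t,\qquad Z'_{t+1}=W_tZ'_t+e_{i_t}D_t',
$$
$$
\zeta_t=(W_t-I)U+e_{i_t}\tfrac{K_t}{H}\gamma U^{i_t}+(e_{i_t}+e_{j_t})\xi_t .
$$
Then $X_t-Y_t=V_tZ_{t-s}+V_tZ'_{t-s}+(X_t-V_tX_{t-s})$. We bound the three terms separately.

*First term.* Since $\mathbb E(W_t-I)U=-\frac\gamma nU$, we have $\mathbb E\zeta_t=0$. For fixed $t$, the variables $[W_{t-1}\cdots W_{l+1}\zeta_l]_t$ are orthogonal in $L^2$. To see this for $l<l'$, first average over $K_{l'}$ and the seeds of step $l'$. This turns $\zeta_{l'}$ into a function of its edge. The inner product is then linear in $\zeta_l$, with coefficients that depend only on later edges, so it has mean zero.

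By orthogonality and the identity in (2),
$$
\sum_t\mathbb E\|[V_tZ_{t-s}]_t\|^2\le2\sum_{l<T}\mathbb E\|W_{l+s}\cdots W_{l+1}\zeta_l\|^2 .
$$
Every probability vector $q$ satisfies $\mathbb E\|W_tq\|^2\le(1-\frac1n)\|q\|^2+\frac1{n\rho}$. After $s$ steps, a point mass thus has expected squared norm at most $e^{-s/n}+1/\rho\le2/J$. Each $\zeta_l$ is supported on two nodes, and the average of $\mathbb E\|\zeta_l\|^2$ is $O(1/\gamma+\beta)$. This term contributes $O(\mathcal V)$.

*Second term.* By (2), $(\mathbb E\|\Pi Z_t'\|^2)^{1/2}\le3+(1-n^{-4}/2)^t\|U\|$. Since $\|U\|\le n^{O(1)}$, this term contributes $O(1)$.

*Third term.* It is the value at time $t$ of the recursion $E_{l+1}=W_lE_l+P_l$, started from $E_{t-s}=0$. Unbiasedness and regularity give
$$
\mathbb E\|E_{l+1}\|^2\le\mathbb E\|E_l\|^2+2\sqrt{\mathbb E\|E_l\|^2/n}+\mathbb E\|P_l\|^2\le\Big(1+\frac1s\Big)\mathbb E\|E_l\|^2+\frac sn+\mathbb E\|P_l\|^2 .
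$$
Also, $\mathbb E\|[E_t]_t\|^2\le\frac4n\mathbb E\|E_t\|^2$. Averaged over $t$, this term contributes $O(\beta s^2/n^2)=O(\mathcal V)$. ∎

Take a product of $s$ independent averaging matrices. Let $\nu$ be its row at node $(0,0)$, projected to $\mathbb G$. Then $\mathbb E\nu$ is the law of an $s$-step walk from $0$ that, at each step, adds a uniform element of $\mathcal N$ with probability $1/n$. For an independent uniform $z\in\mathbb G$, define the *possible positions*
$$
x_h=\frac12\sum_{z'}\nu(z')\,U_{z+h+z'},\qquad h\in\mathcal N .
$$

Let $\mathfrak S$ be a translation-invariant family of subsets of $\mathbb R^d$. Call the profile *$(a,\theta)$-spread* for $\mathfrak S$ if the following holds with probability at least $1-\theta$: every $\mathcal S\in\mathfrak S$ is within distance $a$ of at most a $\theta$ fraction of the $x_h$.

**Lemma B.6.** *Let the profile be $(a,\theta)$-spread for $\mathfrak S$. Before each transfer, let the receiver choose $\mathcal S\in\mathfrak S$ using its state, the step, the edge and the seed. The expected fraction of transfers in which the sender's model lies in $\mathcal S$ is at most*
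$$
\vartheta:=2\theta+C/J+C\mathcal V/a^2 .
$$

*Proof.* Fix $t\in[s,T-s)$ and one of the two roles at step $t$. Let $j$ be the node in that role and $k$ its partner. Let $t'$ be the next interaction of $j$, and $i$ its partner there. Distinct choices of step and role give distinct transfers from $j$ at $t'$. Since $s/T\le1/J$ and $\Pr[t'>t+s]\le J^{-2}$, it suffices to consider these transfers with $t'\le t+s$.

The model sent at $t'$ is
$$
X^j_{t+1}=\tfrac12Y_t^k+\big(X_t^j-\tfrac12Y_t^j\big)+\big(P_t^j\pm\tfrac12[X_t-Y_t]_t\big). \tag{7}
$$
By Lemma B.5 and Markov's inequality, the last bracket has norm above $a$ with average probability $O(\mathcal V/a^2)$. We now show that $Y_t^k$ is nearly independent of $\mathcal S$ and of the middle bracket.

Condition on $j$, $t'$, the edge at $t'$, the schedule before $t-s$, and all seeds and local step counts. The edges strictly between $t$ and $t'$ are then independent and uniform among edges avoiding $j$. The edges in $[t-s,t)$ are independent and uniform. The node $k$ is an independent uniform neighbor of $j$.

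Start from $\mathcal C=\{i,j\}$ and scan the steps $t'-1,\dots,t-s$ backwards, skipping $t$. Whenever an edge meets $\mathcal C$, record it with its step number and add its endpoints to $\mathcal C$. Similarly, grow $\mathcal K=\{k\}$ over the steps $t-1,\dots,t-s$. The final sizes satisfy
$$
\mathbb E|\mathcal C|\le2(1+3/n)^{2s}\le CJ^6,\qquad \mathbb E|\mathcal K|\le(1+2/n)^s\le CJ^2 .
$$
When the scan reaches $t$, we have $k\in\mathcal C$ with probability at most $CJ^6/\rho$. Otherwise, the record of $\mathcal C$ determines the state of $i$ at $t'$, and also $X_t^j$ and $Y_t^j$. The node $k$ and the record of $\mathcal K$ determine $Y_t^k$.

Compare this with the experiment in which $\mathcal K$ is grown in an independent schedule. While the two sets are disjoint, the two records of a step have the same marginal laws in both experiments. Both records are nonempty with probability at most $2|\mathcal C||\mathcal K|/(n\rho)$ in the real experiment, and at most $4|\mathcal C||\mathcal K|/n^2$ in the independent one.

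We can therefore couple the step so that the experiments agree and at most one record is nonempty, except with probability $O(|\mathcal C||\mathcal K|/(n\rho))$. When this succeeds, the sets stay disjoint. Sum over the steps, computing the sizes in the independent experiment. The coupling fails with probability $O(sJ^8/(n\rho))=O(1/J)$.

In the independent experiment, translation invariance of the graph gives $\frac12Y_t^k=x_h$. Here $z$ is the first coordinate of $j$, and $h$ is uniform in $\mathcal N$. Moreover, $h$ is independent of $z$, $\nu$ and the record of $\mathcal C$. Hence $x_h$ is within distance $a$ of $\mathcal S-(X_t^j-\frac12Y_t^j)$ with probability at most $2\theta$. Together with (7), this proves the lemma. ∎

Let $\mathfrak S_m$ be the family of $a$-neighborhoods of affine subspaces of dimension at most $m-1$.

**Lemma B.7.** *Let $d>m$. Suppose that the conclusion of Lemma B.6 holds for $\mathfrak S_m$ with some $\vartheta\in[\frac1n,\frac14]$. If the code is an $m$-key code, then*
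$$
B\ge(1-4\vartheta)\Big((d-m)\log\frac{a\sqrt\vartheta}{2\sqrt\beta}-\log\frac2\vartheta\Big).
$$

*Proof.* Put $a'=2\sqrt{\beta/\vartheta}$, and let $b$ be the expression in the large brackets. We may assume $b>0$.

Fix inputs for which $x$ is at distance $r>a$ from the affine span of the keys. Apply a uniformly random orthogonal motion that fixes this span pointwise. By invariance, the joint law of bits, error and failure is unchanged. Now $x$ is uniform on a sphere of radius $r$ and dimension at least $d-m$.

A ball of radius $a'$ covers at most a fraction $(a'/a)^{d-m}$ of this sphere. For each seed, transcripts of at most $b$ bits yield at most $2^{b+1}$ outputs. So a successful transfer with error at most $a'$ and at most $b$ bits has probability at most $\vartheta$.

Three exceptions remain: $r\le a$, error above $a'$, and failure. Each affects an expected fraction of at most $\vartheta$ of the transfers. For the second exception, this is Markov's inequality with $v\le4\beta$. ∎

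### B.5 The Hard Graphs

**Lemma B.8 (Torus).** *Let $\mathbb G=\mathbb Z_\ell^k$, $\mathcal N=\{-R,\dots,R\}^k$, and*
$$
U_z=\frac1{2\gamma\sqrt k}\Big(\cos\frac{2\pi z_l}{\ell}\Big)_{l\le k},\qquad \gamma=1-\mathbb E_h\cos\frac{2\pi h_1}{\ell}=\Theta(R^2/\ell^2).
$$
*Let $\Lambda$ be large, with $k\le\Lambda$, $\ln J\le\Lambda$ and $\ell\ge\Lambda^2R$. With probability $1-O(1/\Lambda)$, the $x_h$ form a product grid whose spacing in every coordinate is at least $\Delta=c\ell/(R^2\Lambda^3)$.*

*Proof.* Put $\Xi_l=\sum_{z'}\nu(z')e^{2\pi\mathrm iz'_l/\ell}$. Coordinate $l$ of $x_h$ equals
$$
\frac{|\Xi_l|}{4\gamma\sqrt k}\cos\Big(\frac{2\pi(z_l+h_l)}{\ell}+\arg\Xi_l\Big).
$$
We have $|\Xi_l|\le1$ and $\mathbb E\Xi_l=(1-\gamma/n)^s$. Hence $\Pr[|\Xi_l|<\frac12]\le2\gamma s/n=O(\Lambda^{-3})$.

Since $z_l$ is uniform, with probability $1-O(\Lambda^{-2})$ the whole arc of phases with $|h_l|\le R$ stays at distance at least $\Lambda^{-2}$ from $\pi\mathbb Z$. The cosine is then monotone on this arc, and its consecutive values differ by at least $c/(\Lambda^2\ell)$. A union bound over $l$ completes the proof. ∎

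**Lemma B.9 (Hamming graph).** *Let $k$ be large, $q=mk+1$, $J=k$ and $\mathbb G=\mathbb Z_q^k$. Let $\mathcal N$ consist of the vectors with exactly one nonzero coordinate, and put*
$$
U_z=\frac1{2\gamma\sqrt k}\Big(e_{z_l}-\frac1q\mathbf 1\Big)_{l\le k}\in\mathbb R^{qk},\qquad \gamma=\frac{q}{k(q-1)} .
$$
*This profile is $(\sqrt k/64,\ O(k^{-1/3}))$-spread for $\mathfrak S_m$.*

*Proof.* Call a coordinate $l$ *good* if $\nu\{z'_l\ne0\}\le\frac14$. We have $\mathbb E\sum_l\nu\{z'_l\neq0\}\le s/n=O(\ln k)$. So with probability at least $1-k^{-1/3}$, all but a $k^{-1/3}$ fraction of the coordinates are good.

Fix a good $l$, and consider the $q-1$ vectors $h$ supported on it. Up to a common translation, the $l$-th blocks of the $x_h$ are distinct columns of a circulant matrix, scaled by $1/(4\gamma\sqrt k)\ge\sqrt k/8$. This matrix is a convex combination of cyclic shifts, with weight at least $\frac34$ on the identity. Its singular values are therefore at least $\frac12$.

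Suppose that $p$ of these points are within $2a=\sqrt k/32$ of an affine subspace of dimension $m-1$. The corresponding scaled columns are then within $2a$ of a linear subspace of dimension $m$. The Eckart–Young theorem gives $pk/1024\ge(p-m)k/256$. Thus $p\le2m$, which is a fraction $2/k$ of the $q-1$ points. ∎

**Proof of Theorem 4.1.** Profiles are padded with zero coordinates to lie in $\mathbb R^d$.

*Part (a), first term.* Use the torus with
$$
k=m,\qquad R=\Lambda=\lceil\ln N\rceil,\qquad J=\Lambda^{12},\qquad \ell=\lfloor(N/J^{10})^{1/m}\rfloor .
$$
For large $C$, the claim is trivial unless $\ell\ge\sqrt\beta\,\Lambda^8$ and $m\le\Lambda$. Assume both, and put $a=\Delta/(5\Lambda)=\Theta(\ell/\Lambda^6)$.

The projection to $\mathbb R^m$ of an $(m-1)$-dimensional affine subspace lies in a hyperplane. The unit normal of this hyperplane has a coordinate of magnitude at least $1/\Lambda$. On each grid line in that direction, at most one point is within $2a$ of the hyperplane. By Lemma B.8, the profile is $(a,O(1/\Lambda))$-spread for $\mathfrak S_m$.

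Also $\mathcal V/a^2=O(1/\Lambda)$, so we may take $\vartheta=C/\Lambda$ in Lemma B.7. This gives
$$
B\ge(1-C/\Lambda)\Big((d-m)\Big(\frac{\log N}{m}-\frac12\log\beta-C\log\Lambda\Big)-C\log\Lambda\Big).
$$
Since $d\ge\log N$, replacing $d-m$ by $d$ and dropping the first factor change this by $O(d)$.

*Part (a), second term.* Use the Hamming graph with $k=\lfloor\ln N/(2\ln(m\ln N))\rfloor\ge c\sqrt{\log N}$. It has $k^{10}q^k\le N$ nodes, and $qk\le d$.

The claim is trivial unless $\beta\le k/\ln^3k$. In that case, Lemmas B.6 and B.9 allow $\vartheta=C/\ln k$. Lemma B.7 gives
$$
B/d\ge\tfrac12\log(k/\beta)-C\log\log k\ge\tfrac15\log\log N-\tfrac12\log\beta .
$$
Of the two instances, we take the one with the larger bound.

*Part (b).* Use the torus with $k=d$, $\ell=R^2$, $J=R^3$ and $\Lambda=\lceil3\ln R\rceil$, where $R$ is large enough that $\Lambda\ge d$. Then $n=R^{2d+30}$.

The eigenvalues of the walk on this graph are products of values $\mathbb E_h\cos(2\pi ph_1/\ell)$, multiplied by $1$ or by $-1/(w-1)$. For $p\not\equiv0\pmod\ell$, these values have modulus at most $1-cR^2/\ell^2$. Also, $1-\gamma$ is an eigenvalue. Hence $\chi=\Theta(R^2)$.

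Here $\Delta=c/\Lambda^3$. Put
$$
a=\sqrt\beta\,\Lambda^2,\qquad b=d\log\frac{R\Delta}{5a}-\log(2\Lambda).
$$
We may assume $b>0$. Let $\mathfrak S$ consist of the unions of at most $2^{b+1}$ balls of radius $a$. A ball of radius $2a$ contains at most $(5a/\Delta)^d$ of the $(2R+1)^d$ grid points. So the profile is $(a,O(1/\Lambda))$-spread for $\mathfrak S$, and Lemma B.6 holds with $\vartheta=O(1/\Lambda)$.

Let the receiver choose the balls around all outputs that it can produce from transcripts of at most $b$ bits. The error exceeds $a$ in an expected fraction of at most $4\beta/a^2$ of the transfers. Consequently, all but an expected fraction $O(1/\Lambda)$ of the transfers use more than $b$ bits. Thus
$$
B\ge(1-C/\Lambda)\,b\ge d\Big(\frac12\log\frac\chi\beta-C\log\log\chi\Big). \qquad∎
$$
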